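# STRONG CONVERGENCE AND COMPLEXITY OF MANN-LIKE ALGORITHMS THAT SOLVE MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES FROM THE PROXIMAL GRADIENT MAPPING ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable variational inequality in a Hilbert space, given by a monotone $L$-Lipschitz operator $A$ and a convex function $f$. Its solutions are the fixed points of $T=\operatorname{prox}_{\lambda f}(\mathrm{Id}-\lambda A)$, a mapping that need not be nonexpansive or even pseudocontractive. We show that values of $T$, for one fixed step size $\lambda$, suffice to solve the problem. Put $\ell=\lambda L$. For $\ell<1$, an inertial Mann-like algorithm converges strongly when its constant inertia is large enough, its constant relaxation is small enough, and its Tikhonov parameters vanish with divergent sum. We identify the limit, which need not be the minimal norm solution. For every $\lambda>0$, a multistage algorithm converges strongly, and its residual after $N$ evaluations of $T$ is at most
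$$M\log^2(2+\ell)\Big(\frac1{N^2}+\frac{\sqrt\ell}{N}+\frac{\ell^2}{N+\ell}\Big)R,$$
where $M$ is an absolute constant and $R$ is the initial distance to the solutions. In infinite dimensions, the same expression without the logarithm is, up to an absolute constant, a lower bound for all deterministic algorithms that use only $T$.

**Keywords.** Inertial Mann algorithm; Monotone variational inequality; Tikhonov regularization; Strong convergence; Oracle complexity.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, and let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We study the problem
$$\text{find } p\in\mathcal H \text{ such that }\ \langle Ap,x-p\rangle+f(x)\ge f(p),\quad\forall x\in\mathcal H. \tag{1.1}$$
Its solution set $\Omega$ is assumed nonempty throughout. For every $\lambda>0$, $\Omega$ is the set of fixed points of
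$$T:=\operatorname{prox}_{\lambda f}(\mathrm{Id}-\lambda A). \tag{1.2}$$
When $f$ is the indicator function $\delta_C$ of a closed convex set, (1.1) is the classical variational inequality and $T=P_C(\mathrm{Id}-\lambda A)$ is the projected gradient mapping.

Building on work of Boţ, Csetnek and Meier [5], Tan and Cho [20] proposed the following scheme for nonexpansive mappings:
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=(1-\alpha_n)w_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nTy_n. \tag{1.3}$$
They require $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Their Theorem 4.2 asserts that (1.3) converges to the minimal norm solution also for $T=P_C(\mathrm{Id}-\lambda A)$ with $\lambda L<1$. This would be a valuable conclusion, since an existing projected gradient routine could then solve every monotone Lipschitz problem without any change to the routine itself.

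That theorem, however, rests on the nonexpansiveness of $T$, which fails. The iterates can diverge, and the minimal norm solution can be out of their reach (Section 5). The question behind it remains: *can (1.1) be solved from the values of $T$ alone, and at what rate?*

The standard methods use more than $T$. Those of Korpelevich [12], Tseng [21] and Malitsky [14] call $A$ and the proximal mapping separately. So do the anchored methods for constrained problems, which reach a residual of order $1/N$ after $N$ calls [6]; see also [9, 24]. Iterative regularization [2] lets the step size tend to zero, and a recent analysis of this approach gives the order $1/\sqrt N$ without constraints [8]. Closest to our setting are Fukushima's descent method [11], which moves along $Tx-x$ under stronger monotonicity and searches on a gap function, and the stability theory of the flow $\dot x=Tx-x$ [22]. We know of no earlier strong convergence theorem or $O(1/N)$ bound for the whole class (1.1) in which only $T$ is evaluated.

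We answer both parts of the question. Write $\ell=\lambda L$.

First, we replace $(1-\beta_n)y_n$ in (1.3) by $(1-\beta)x_n$ and keep the inertia constant. For each $\ell<1$ and suitable constants $\theta,\beta$, the resulting algorithm converges strongly whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$ (Theorem 3.1). No condition is imposed on the iterates. The inertia is essential, since the algorithm can diverge without it.

Second, we determine the complexity of the problem for deterministic algorithms in infinite dimensions (Theorems 4.1 and 4.2). If $\operatorname{dist}(0,\Omega)\le R$, the best worst-case value of $\|x-Tx\|$ after $N$ evaluations of $T$ is of order $\mathcal R_N(\ell)R$, where
$$\mathcal R_N(\ell):=\frac1{N^2}+\frac{\sqrt\ell}{N}+\frac{\ell^2}{N+\ell}. \tag{1.4}$$
This holds up to absolute constants when $\ell\le1$, and up to a further factor $\log^2(2+\ell)$ in general. In particular, the optimal order is exactly $1/N$ for every fixed $\ell>0$, however large.

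Section 2 contains the preliminary lemmas, including the energy inequality on which both algorithms rest. Section 3 treats the inertial algorithm, and Section 4 proves the complexity bounds. Section 5 gives two examples, and Section 6 closes the paper.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\Delta a_n=a_n-a_{n-1}$ for any sequence. Standard facts of convex analysis and monotone operator theory are taken from [3]. Put
$$B=\lambda A,\qquad \varphi=\lambda f,\qquad F=\mathrm{Id}-T,\qquad G=\mathrm{Id}+B,\qquad K=1+\ell .$$
The operators $B$ and $B+\partial\varphi$ are maximally monotone, so $\Omega$ is closed and convex.

The mapping $\operatorname{prox}_\varphi$ is nonexpansive and is the gradient of a convex function $H$. Given a reference point $x^*$, let $v^*=x^*-Bx^*$ and
$$h(v)=H(v^*+v)-H(v^*)-\langle Tx^*,v\rangle .$$
Then $h(0)=0$, $\nabla h(0)=0$, and
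$$h(v')\ge h(v)+\langle\nabla h(v),v'-v\rangle+\tfrac12\|\nabla h(v')-\nabla h(v)\|^2,\quad\forall v,v'\in\mathcal H. \tag{2.1}$$
To a displacement $y$ we attach the *centered variables*
$$b=B(x^*+y)-Bx^*,\qquad z=T(x^*+y)-Tx^*=\nabla h(y-b). \tag{2.2}$$
Firm nonexpansiveness gives $\langle z,y-b-z\rangle\ge0$, and monotonicity gives $\langle b,y\rangle\ge0$. The sum of these inequalities is $\langle y-z,z+b\rangle\ge0$. Since $x^*$ and $y$ are arbitrary, this says that
$$\|Fx-Fx'\|^2\le\langle Fx-Fx',Gx-Gx'\rangle,\quad\forall x,x'\in\mathcal H. \tag{2.3}$$
In particular, $F$ is $K$-Lipschitz.

**Lemma 2.1** ([23]). *Let $a_n\ge0$ satisfy $a_n\le(1-\mu_n)a_{n-1}+\mu_n\gamma_n$, where $\mu_n\in(0,1)$, $\sum\mu_n=\infty$ and $\limsup\gamma_n\le0$. Then $a_n\to0$.*

The next lemma describes the solution that our algorithms select.

**Lemma 2.2.** *The function*
$$\Phi(p)=\tfrac12\|p\|^2+\lambda\big(f(p)+\langle Ap,p\rangle\big) \tag{2.4}$$
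*has a unique minimizer $q$ on $\Omega$. If $\{y_n\}$ is bounded and $Fy_n\to0$, then*
$$\liminf_{n\to\infty}\langle q,Gy_n-Gq\rangle\ge0 .$$

*Proof.* Let $p,p'\in\Omega$. Add the inequality $\varphi(p')-\varphi(p)+\langle Bp,p'-p\rangle\ge0$ to the one with $p,p'$ exchanged. Monotonicity forces both to be equalities. Thus
$$\langle Bp-Bp',p-p'\rangle=0,\qquad \Phi(p)=\tfrac12\|p\|^2+\langle Bp,p'\rangle+\varphi(p'). \tag{2.5}$$
For $t\in[0,1]$, put $p_t=(1-t)p+tp'$ and $b_t=(1-t)Bp+tBp'$. By (2.5), for every $x$,
$$\langle Bx-b_t,x-p_t\rangle=(1-t)\langle Bx-Bp,x-p\rangle+t\langle Bx-Bp',x-p'\rangle\ge0 .$$
Maximality gives $Bp_t=b_t$, so $B$ is affine on $\Omega$. By (2.5), $\Phi$ is therefore continuous and strongly convex on $\Omega$, and it has a unique minimizer $q$. Taking $p'=q$ in (2.5) and differentiating along segments, we get
$$\langle q,Gp-Gq\rangle\ge0,\quad\forall p\in\Omega. \tag{2.6}$$

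It now suffices to show that $y_n\rightharpoonup p$ and $Fy_n\to0$ imply $p\in\Omega$ and $By_n\rightharpoonup Bp$. Put $z_n=Ty_n$. Then
$$e_n:=y_n-z_n+Bz_n-By_n\in(B+\partial\varphi)z_n,\qquad e_n\to0,$$
so $p\in\Omega$. Monotonicity of $\partial\varphi$ gives
$$0\le\langle Bz_n-Bp,z_n-p\rangle\le\langle e_n,z_n-p\rangle\to0 .$$
Let $b$ be a weak cluster point of the bounded sequence $\{Bz_n\}$. Passing to the limit in $\langle Bz_n-Bx,z_n-x\rangle\ge0$ gives $\langle b-Bx,p-x\rangle\ge0$ for all $x$. Hence $b=Bp$. Since $By_n-Bz_n\to0$, the claim follows. $\square$

For $\sigma>0$ and $u\in\mathcal H$, define the regularized residual $F_{\sigma,u}(x)=Fx+\sigma(x-u)$.

**Lemma 2.3.** *The mapping $F_{\sigma,u}$ has a unique zero $J_\sigma u$, and $J_\sigma$ is $K$-Lipschitz. Moreover, $\|J_\sigma0\|\le2K\operatorname{dist}(0,\Omega)$, and $J_\sigma0\to q$ as $\sigma\downarrow0$.*

*Proof.* Put $\alpha=\sigma/(1+\sigma)$. The operator
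$$z\mapsto\alpha(z-u)+B\big(\alpha u+(1-\alpha)z\big)+\partial\varphi(z)$$
is maximally monotone and strongly monotone, so it has a zero $z$. The point $x=\alpha u+(1-\alpha)z$ satisfies $Tx=z$ and $F_{\sigma,u}(x)=0$.

If $x,x'$ are zeros for the anchors $u,u'$, then (2.3) gives
$$\|x-x'\|^2\le\langle x-x',Gx-Gx'\rangle\le\langle u-u',Gx-Gx'\rangle. \tag{2.7}$$
This proves uniqueness and the Lipschitz bound. The bound on $J_\sigma0$ follows because $J_\sigma p=p$ on $\Omega$. Finally, $FJ_\sigma0=-\sigma J_\sigma0\to0$, so (2.7) with $u=0$, $u'=q$ and Lemma 2.2 give $J_\sigma0\to q$. $\square$

The function $V_n$ below is a variant of the Lyapunov function used for the flow $\dot x=Tx-x$, which adds a squared distance to the regularized gap function [11, 22]. We need a discrete inequality that allows for errors.

**Lemma 2.4.** *Fix $x^*\in\mathcal H$, $\tau>0$ and $\sigma\in[0,1]$, and put $\kappa=1+\sigma$. Let $y_n,b_n,z_n$ be related by (2.2), and suppose that*
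$$\Delta y_n=\tau(z_n-\kappa y_n-m_n)+\Delta\varepsilon_n \tag{2.8}$$
*for some vectors $m_n,\varepsilon_n$. Set*
$$V_n=h(y_n-b_n)+\kappa\langle b_n,y_n\rangle,\qquad g_n=z_n+\kappa b_n,\qquad W_n=V_n-\langle g_n,\varepsilon_n\rangle .$$
*Then $V_n\ge\frac12\|z_n\|^2$, and*
$$\begin{aligned}\Delta W_n\le{}&-\tau\Big(\kappa V_n-\frac{1-\sigma}2\|z_n\|^2\Big)-\tau\langle g_n,m_n\rangle-\frac12\|\Delta z_n\|^2-\langle\Delta g_n,\varepsilon_{n-1}\rangle\\&+\big\langle\Delta b_n,\ \tau^{-1}\Delta\varepsilon_n-m_n-(\kappa+\tau^{-1})\Delta y_n\big\rangle.\end{aligned}\tag{2.9}$$

*Proof.* By (2.1),
$$\tfrac12\|z_n\|^2\le h(y_n-b_n)\le\langle z_n,y_n-b_n\rangle-\tfrac12\|z_n\|^2 .$$
The first inequality gives the bound on $V_n$. With $r_n=z_n-\kappa y_n$, the second gives
$$\langle g_n,r_n\rangle=\|z_n\|^2-\kappa\langle z_n,y_n-b_n\rangle-\kappa^2\langle b_n,y_n\rangle\le\frac{1-\sigma}2\|z_n\|^2-\kappa V_n .$$
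Next, use (2.1) at two consecutive points, together with
$$\Delta\langle b_n,y_n\rangle=\langle\Delta b_n,y_n\rangle+\langle b_n,\Delta y_n\rangle-\langle\Delta b_n,\Delta y_n\rangle .$$
This yields
$$\Delta V_n\le\langle g_n,\Delta y_n\rangle-\langle\Delta b_n,r_n+\kappa\Delta y_n\rangle-\tfrac12\|\Delta z_n\|^2 .$$
Use (2.8) to eliminate $\Delta y_n$ from the first term and $r_n$ from the second. Since $\langle g_n,\Delta\varepsilon_n\rangle=\Delta\langle g_n,\varepsilon_n\rangle-\langle\Delta g_n,\varepsilon_{n-1}\rangle$, we obtain (2.9). $\square$

## 3. A STRONGLY CONVERGENT INERTIAL ALGORITHM

**Theorem 3.1.** *Let $T$ be given by (1.2), with $\Omega\neq\emptyset$. Assume:*

*(C1) $\ell=\lambda L<1$ and $\theta>\dfrac{1+\ell^2}{2(1-\ell^2)}$;*

*(C2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*There is $\beta_0\in(0,1)$, depending only on $\ell$ and $\theta$, with the following property. For every $\beta\in(0,\beta_0]$ and all $x_0,x_1\in\mathcal H$, the sequence*
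$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)w_n,\\ x_{n+1}=(1-\beta)x_n+\beta Ty_n,\qquad n\ge1,\end{cases}\tag{3.1}$$
*converges in norm to the solution $q$ that minimizes (2.4) on $\Omega$.*

*Proof.* **Step 1. Choice of $\beta_0$.** Put $\tau=\beta/(1-\beta\theta)$ and consider the quadratic forms
$$\begin{aligned}\Gamma(D,X,Y)={}&\Big(\theta-\frac12-\tau\theta\Big)D^2+\Big(\frac{1+\theta}2-\beta\theta\Big)X^2+\frac\theta2Y^2-\beta\theta(1+\theta)(D+X)Y\\&-\ell(D+\beta\theta Y)\big((1+\theta)X+\theta(1+\beta\theta)Y\big),\\[2pt] \Gamma'(Z,D,X)={}&\frac12Z^2+\frac{\theta(2-\tau)}2D^2+\frac\theta2X^2\\&-\big(KZ+\ell\beta^{-1/2}D+\ell\beta\theta X\big)\big(|\theta-1-\tau\theta|\beta^{1/2}D+\beta\theta X\big).\end{aligned}$$
As $\beta\downarrow0$, they tend respectively to
$$\frac{2\theta-1-\ell^2(2\theta+1)}2D^2+\frac{1+\theta}2(X-\ell D)^2+\frac\theta2(Y-\ell D)^2$$
and
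$$\frac12Z^2+\big(\theta-\ell|\theta-1|\big)D^2+\frac\theta2X^2 .$$
Both limits are positive definite by (C1). Choose $\beta_0$ so that, for $0<\beta\le\beta_0$, we have $0<\tau\le1$ and both forms are positive definite.

Fix such a $\beta$. In the rest of the proof, the positive constants $c,M$ and the constants in $O(\cdot)$ are independent of $n$ and may change from line to line.

**Step 2. The energy.** Subtract $q$ from $x_n,w_n,y_n$ and keep their names. Use (2.2) with $x^*=q$, and put
$$m_n=\alpha_n(w_n+q),\qquad d_n=x_{n+1}-x_n,\qquad t_n=\beta^{-1}\Delta d_n .$$
Then $y_n=w_n-m_n$ and $d_n=\beta(z_n-x_n)$. For $n\ge2$, it follows that
$$\begin{gathered}\Delta z_n=d_{n-1}+t_n,\qquad \Delta w_n=d_{n-1}+\beta\theta t_{n-1},\\ z_n-w_n=\tau^{-1}d_{n-1}+t_n=\tau^{-1}d_n+\beta\theta t_n .\end{gathered}\tag{3.2}$$
Let
$$e_n=\theta d_{n-1}-(1+\tau\theta)d_n=(\theta-1-\tau\theta)d_n-\beta\theta t_n. \tag{3.3}$$
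Since $\beta(1+\tau\theta)=\tau$, we have $\Delta e_n=\beta\theta t_{n-1}-\tau t_n$. Thus (2.8) holds with $\sigma=0$ and $\varepsilon_n=e_n-m_n$.

Firm nonexpansiveness gives $0\le\langle\Delta z_n,\Delta y_n-\Delta b_n-\Delta z_n\rangle$. Adding $\theta$ times this inequality to (2.9), we get
$$\Delta W_n\le-\tau\big(V_n-\tfrac12\|z_n\|^2\big)-\tau\langle g_n,m_n\rangle+I_n+\langle\Delta b_n,s_n\rangle, \tag{3.4}$$
where
$$\begin{aligned}I_n&=\langle\Delta z_n,\theta\Delta y_n-\varepsilon_{n-1}\rangle-(\theta+\tfrac12)\|\Delta z_n\|^2,\\ s_n&=\tau^{-1}\Delta\varepsilon_n-m_n-\varepsilon_{n-1}-\theta\Delta z_n-(1+\tau^{-1})\Delta y_n .\end{aligned}$$

Write $D=\|d_{n-1}\|$, $X=\|t_n\|$ and $Y=\|t_{n-1}\|$. Also put $\mu=\|m_n\|+\|m_{n-1}\|$ and $\omega=\mu(D+X+Y+\mu)$. By (3.2) and (3.3),
$$\begin{aligned}s_n&=-(2\theta-\tau\theta+\tau^{-1})\Delta y_n+\theta\big(1+\beta\theta(1-\tau)\big)t_{n-1}-(1+\theta)t_n+O(\mu),\\ \theta\Delta y_n-\varepsilon_{n-1}&=(1+\tau\theta)d_{n-1}+\beta\theta(1+\theta)t_{n-1}+O(\mu).\end{aligned}$$
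Since $\langle\Delta b_n,\Delta y_n\rangle\ge0$ and $\|\Delta b_n\|\le\ell\|\Delta y_n\|$, the first identity gives
$$\langle\Delta b_n,s_n\rangle\le\ell(D+\beta\theta Y)\big((1+\theta)X+\theta(1+\beta\theta)Y\big)+O(\omega). \tag{3.5}$$
The second gives
$$\begin{aligned}I_n\le{}&-(\theta-\tfrac12-\tau\theta)D^2-(\theta+\tfrac12)X^2-\theta(2-\tau)\langle d_{n-1},t_n\rangle\\&+\beta\theta(1+\theta)(D+X)Y+O(\omega).\end{aligned}\tag{3.6}$$

Define
$$U_n=W_n+\frac{\theta(2-\tau)}{2\beta}\|d_n\|^2+\frac\theta2\|t_n\|^2,\qquad \rho_n=V_n-\frac12\|z_n\|^2+D^2+X^2+Y^2 .$$
Combine (3.4)–(3.6) with $\Delta\|d_n\|^2=2\beta\langle d_{n-1},t_n\rangle+\beta^2X^2$. By Step 1 and Young's inequality,
$$\begin{aligned}\Delta U_n&\le-\tau\big(V_n-\tfrac12\|z_n\|^2\big)-\Gamma(D,X,Y)-\tau\langle g_n,m_n\rangle+O(\omega)\\&\le-c\rho_n-\tau\langle g_n,m_n\rangle+O(\mu^2).\end{aligned}$$
Estimating $\langle g_n,\varepsilon_n\rangle$ by (3.2), (3.3) and $\tau^{-1}\le\beta^{-1}$, we also have
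$$\begin{aligned}U_n\ge{}&V_n-\tfrac12\|z_n\|^2+\Gamma'\big(\|z_n\|,\beta^{-1/2}\|d_n\|,\|t_n\|\big)\\&-M\|m_n\|\big(\|z_n\|+\|d_n\|+\|t_n\|+\|m_n\|\big).\end{aligned}$$
Hence, for a large enough constant $M_0$, the energy $E_n=U_n+M_0\|m_n\|^2$ satisfies
$$cE_n\le V_n+\|d_n\|^2+\|t_n\|^2+\|m_n\|^2\le ME_n \tag{3.7}$$
and
$$\Delta E_n\le-c\rho_n-\tau\alpha_n\langle g_n,w_n+q\rangle+M\|m_n\|^2. \tag{3.8}$$

**Step 3. Convergence.** By (3.2), $\|z_n-w_n\|^2\le M\rho_n$. Therefore
$$\|m_n\|^2\le M\alpha_n^2\big(1+\|z_n\|^2+\rho_n\big),\qquad E_n\le M\big(\|z_n\|^2+\rho_n+\alpha_n^2\big),$$
and
$$\begin{aligned}\langle g_n,w_n\rangle&=\langle z_n,w_n\rangle+\langle b_n,y_n\rangle+\langle b_n,m_n\rangle\\&\ge\tfrac12\|z_n\|^2-M\rho_n-M\alpha_n\big(1+\|z_n\|^2+\rho_n\big).\end{aligned}$$
Insert these bounds in (3.8). As $\alpha_n\to0$, for all large $n$ we obtain
$$(1+c\alpha_n)E_n\le E_{n-1}+\alpha_n\gamma_n,\qquad \gamma_n:=M\alpha_n-\tau\langle g_n,q\rangle-c\,\frac{\rho_n}{\alpha_n}. \tag{3.9}$$
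By (3.2) and (3.7), $\|g_n\|=O(\sqrt{E_n})$. So $E_n>E_{n-1}$ implies $E_n=O(1+\sqrt{E_n})$. It follows that $\{E_n\}$ is bounded, and so are $\{y_n\}$ and $\{g_n\}$.

Suppose that $\gamma_n\ge\epsilon>0$ along a subsequence. Along it, $\rho_n=O(\alpha_n)\to0$, so $F(q+y_n)=y_n-z_n\to0$. Since
$$g_n=G(q+y_n)-Gq+(z_n-y_n),$$
Lemma 2.2 gives $\liminf\langle g_n,q\rangle\ge0$ along this subsequence. This contradicts $\gamma_n\ge\epsilon$.

Thus $\limsup\gamma_n\le0$. Lemma 2.1, applied to (3.9) with $\mu_n=c\alpha_n/(1+c\alpha_n)$, gives $E_n\to0$. By (3.7), the centered iterate $x_n=z_n-d_n/\beta$ tends to zero. $\square$

**Remark 3.1.**

(i) One admissible choice is $\theta=1$, $\lambda L\le1/3$ and $0<\beta\le1/10$. Indeed, Sylvester's criterion shows that $\Gamma$ and $\Gamma'$ are positive definite at $(\ell,\beta)=(1/3,1/10)$. Decreasing $\ell$ or $\beta$ can only increase their diagonal coefficients and move their nonpositive off-diagonal coefficients toward zero.

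(ii) By (2.4) and (2.5), $q=P_\Omega0$ if $A$ is constant on $\Omega$, or if $f=\delta_C$ for a cone $C$. In general $q\ne P_\Omega0$; see Example 5.2.

(iii) Extrapolating only inside $T$ has precedents for nonexpansive and pseudocontractive mappings [10, 15], and is related to the reflection in [14]. The mapping (1.2) belongs to neither class in general.

## 4. COMPLEXITY FOR AN ARBITRARY STEP SIZE

In this section, $\lambda>0$ is arbitrary and $\Lambda=\log(2+\ell)$. The symbol $\lesssim$ hides absolute constants only. The *cost* of a procedure is its number of evaluations of $T$.

### 4.1. The upper bound

**Theorem 4.1.** *Let $T$ be given by (1.2), with $\operatorname{dist}(0,\Omega)\le R$. There is an algorithm that starts at $0$ and uses only evaluations of $T$ and linear combinations with coefficients determined by $\ell$, whose successive outputs converge in norm to $q$. Its latest output $\hat x$ after $N\ge1$ evaluations satisfies*
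$$\|\hat x-T\hat x\|\lesssim\Lambda^2\,\mathcal R_N(\ell)\,R .$$

An *$\eta$-reduction at level $\sigma$* is a procedure that, given any $u,v\in\mathcal H$, returns $v'$ with
$$\|v'-J_\sigma u\|\le\eta\|v-J_\sigma u\| .$$
For large $\sigma/\ell$ we obtain one from Nesterov's method [17], treating $B$ as a gradient error in the manner of [18].

**Lemma 4.1.** *If $\sigma>0$ and $\sigma\ge144\ell$, there is a $\frac12$-reduction at level $\sigma$ of cost at most $6\sqrt{1+1/\sigma}$.*

*Proof.* Put $\kappa=1+\sigma$, $n=\lfloor6\sqrt{\kappa/\sigma}\rfloor$ and $\vartheta_k=2/(k+2)$. Starting from $x_0=\zeta_0=v$, compute for $0\le k<n$
$$y_k=(1-\vartheta_k)x_k+\vartheta_k\zeta_k,\qquad \zeta_{k+1}=\zeta_k-\frac{F_{\sigma,u}(y_k)}{\kappa\vartheta_k},\qquad x_{k+1}=(1-\vartheta_k)x_k+\vartheta_k\zeta_{k+1}.$$
Center all points at $x^*=J_\sigma u$. The function $\chi(y)=\frac\kappa2\|y\|^2-h(y)$ is $\sigma$-strongly convex, has a $\kappa$-Lipschitz gradient, and attains its minimum $0$ at $0$. By (2.2),
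$$F_{\sigma,u}(x^*+y_k)=\nabla\chi(y_k)+e_k,\qquad\|e_k\|\le\ell\|y_k\| .$$
The descent lemma and convexity give
$$\begin{aligned}\chi(x_{k+1})&\le(1-\vartheta_k)\chi(x_k)+\vartheta_k\langle\nabla\chi(y_k),\zeta_{k+1}\rangle+\frac{\kappa\vartheta_k^2}2\|\zeta_{k+1}-\zeta_k\|^2\\&=(1-\vartheta_k)\chi(x_k)+\frac{\kappa\vartheta_k^2}2\big(\|\zeta_k\|^2-\|\zeta_{k+1}\|^2\big)-\vartheta_k\langle e_k,\zeta_{k+1}\rangle .\end{aligned}$$
Let $Z=\max_{k\le n}\|\zeta_k\|$. Each $y_k$ is a convex combination of the $\zeta_i$, so $\|e_k\|\le\ell Z$. Divide by $\vartheta_k^2$ and sum, using $(1-\vartheta_k)/\vartheta_k^2=k(k+2)/4$. For $1\le k\le n$, we get
$$\frac{(k+1)^2}4\chi(x_k)+\frac\kappa2\|\zeta_k\|^2\le\frac\kappa2\|x_0\|^2+\ell n^2Z^2\le\frac\kappa2\|x_0\|^2+\frac\kappa4Z^2 .$$
Hence $Z^2\le2\|x_0\|^2$, and
$$\|x_n\|^2\le\frac{8\kappa}{\sigma(n+1)^2}\|x_0\|^2\le\frac14\|x_0\|^2 .$$
The procedure returns $x_n$. $\square$

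The next lemma converts reductions into small residuals. It adapts recursive regularization [1, 7, 13] to the nonmonotone operator $F$.

**Lemma 4.2.** *Let $\sigma>0$ and $\delta\in(0,1]$, and let $m\ge0$ be the least integer with $2^m\sigma>1/2$. Given $u$ and $v$, one $\frac{\delta}{8K}$-reduction at each of the levels $\sigma,2\sigma,\dots,2^m\sigma$ suffices to compute $\hat v$ with*
$$\max\big\{\|\hat v-J_\sigma u\|,\ \sigma^{-1}\|F_{\sigma,u}(\hat v)\|\big\}\le\delta\|v-J_\sigma u\|. \tag{4.1}$$

*Proof.* Put $\sigma_k=2^k\sigma$, $u_0=u$ and $v_0=v$. For $0\le k\le m$, let $v_{k+1}$ be the result of the reduction at level $\sigma_k$ applied to $(u_k,v_k)$, and put $u_{k+1}=(u_k+v_{k+1})/2$. Return $\hat v=v_{m+1}$.

Write $p_k=J_{\sigma_k}u_k$ and $e_k=\|v_{k+1}-p_k\|$. Since $p_k=J_{\sigma_{k+1}}\big((u_k+p_k)/2\big)$, Lemma 2.3 gives $\|p_{k+1}-p_k\|\le Ke_k/2$. Thus $\|v_{k+1}-p_{k+1}\|\le\frac32Ke_k$. For $k<m$, it follows that
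$$e_{k+1}\le e_k/4,\qquad\|v_{k+2}-v_{k+1}\|\le3Ke_k,\qquad\|\hat v-v_{k+1}\|\le4Ke_k .$$
In particular, $\|\hat v-p_0\|\le5Ke_0$. By construction,
$$F_{\sigma,u}(\hat v)=F_{\sigma_m,u_m}(\hat v)-\sum_{k<m}\sigma_k(\hat v-v_{k+1}).$$
The first term has norm at most $(K+\sigma_m)e_m\le3K\sigma_me_m$. Hence
$$\|F_{\sigma,u}(\hat v)\|\le4K\sum_{k\le m}\sigma_ke_k\le8K\sigma e_0 .$$
Since $8Ke_0\le\delta\|v-p_0\|$, this proves (4.1). $\square$

For small $\sigma$ we take inexact implicit steps with a relative error test, as in [19]. The usual analysis of such steps needs monotonicity of $F$, which Lemma 2.4 replaces.

**Lemma 4.3.** *If $0<\sigma\le1$ and $\sigma<144\ell$, there is a $\frac1{16K}$-reduction at level $\sigma$ of cost $\lesssim\Lambda^2\sqrt{\ell K}/\sigma$.*

*Proof.* Put $\tau=1/(144\ell)$, $\sigma'=\sigma+\tau^{-1}$ and $\delta=c_0K^{-2}$, where $c_0\in(0,1/4]$ is a small absolute constant. Then $1\le\tau\sigma'\le2$.

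Start from $x_0=v$. Given $x_{n-1}$, put $u_n=(\sigma u+\tau^{-1}x_{n-1})/\sigma'$. Let $y_n$ be the output of Lemma 4.2 at level $\sigma'$, with anchor $u_n$, starting point $x_{n-1}$ and accuracy $\delta/4$. Then set
$$x_n=x_{n-1}-\tau F_{\sigma,u}(y_n).$$
As $\sigma'\ge144\ell$, repeated use of Lemma 4.1 supplies the required reductions. Summing over the levels, one step costs $\lesssim\Lambda\sqrt{1+1/\sigma'}\le\Lambda\sqrt{K/\ell}$.

Put $d_n=x_n-x_{n-1}$ and $\varepsilon_n=y_n-x_n=\tau F_{\sigma',u_n}(y_n)$. With $r=\|x_{n-1}-J_{\sigma'}u_n\|$, (4.1) gives $\|\varepsilon_n\|\le\delta r/2$ and $\|d_n\|\ge(1-3\delta/4)r\ge r/2$. Thus
$$\|\varepsilon_n\|\le\delta\|d_n\|. \tag{4.2}$$

Center $x_n,y_n$ at $x^*=J_\sigma u$, and put $\kappa=1+\sigma$. Then $d_n=\tau(z_n-\kappa y_n)$, so (2.8) holds for $n\ge2$ with $m_n=0$. Let $s_n=(\|d_n\|^2+\|d_{n-1}\|^2)^{1/2}$. By (4.2), both $\|\varepsilon_{n-1}\|$ and $\|\Delta\varepsilon_n\|$ are at most $2\delta s_n$, and $\|\Delta b_n\|\le3\ell s_n$. Since $\tau^{-1}\le144K$, inequality (2.9) yields
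$$\Delta W_n\le-2\tau\sigma V_n-\tfrac14\|\Delta z_n\|^2+O(c_0)s_n^2,$$
with an absolute implied constant. From $\Delta z_n=\kappa d_n+\tau^{-1}\Delta d_n+\kappa\Delta\varepsilon_n$, we get
$$\|\Delta z_n\|^2\ge\frac12\|d_n\|^2+\frac\kappa{2\tau}\Delta\|d_n\|^2-16\delta^2s_n^2 .$$
Choose $c_0$ so small that the resulting coefficient of $s_n^2$ is at most $1/32$. Then $E_n=W_n+\big(\frac\kappa{8\tau}+\frac1{32}\big)\|d_n\|^2$ satisfies
$$\Delta E_n\le-2\tau\sigma V_n-\tfrac1{16}\|d_n\|^2. \tag{4.3}$$

Next, $\|y_n\|\le\|z_n\|+\tau^{-1}\|d_n\|$, so $\|g_n\|\lesssim K^2(\|z_n\|+\|d_n\|)$. After decreasing $c_0$, (4.2) gives $|\langle g_n,\varepsilon_n\rangle|\le\frac12V_n+\frac1{32}\|d_n\|^2$. Therefore
$$\frac12V_n+\frac1{8\tau}\|d_n\|^2\le E_n\le\frac32V_n+\Big(\frac1{4\tau}+\frac1{16}\Big)\|d_n\|^2. \tag{4.4}$$
Since $\sigma\le1$ and $\tau\sigma\le1$, (4.3) and (4.4) give
$$(1+\tau\sigma/5)E_n\le E_{n-1},\qquad\|y_n\|^2\lesssim KE_n .$$

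It remains to bound $E_1$. The points $x^*+y_1$ and $x^*$ are the images under $J_{\sigma'}$ of $u_1+\varepsilon_1/(\tau\sigma')$ and $(\sigma u+\tau^{-1}x^*)/\sigma'$. These anchors differ by $(x_0+\varepsilon_1)/(\tau\sigma')$. Hence
$$\|y_1\|\le K\big(\|x_0\|+\delta\|d_1\|\big).$$
Together with $d_1=y_1-\varepsilon_1-x_0$, this gives $\|d_1\|\le4K\|x_0\|$ and $\|y_1\|\le2K\|x_0\|$. As $V_1\lesssim K^2\|y_1\|^2$, we obtain $E_1\lesssim K^4\|x_0\|^2$, and so
$$\|y_n\|^2\lesssim K^5(1+\tau\sigma/5)^{1-n}\|x_0\|^2 .$$
Thus $y_n$ is a valid output for a prescribed $n\lesssim\Lambda\ell/\sigma$. Multiplying by the cost of one step proves the lemma. $\square$

*Proof of Theorem 4.1.* By Lemmas 4.1 and 4.3, every level $\sigma\in(0,1]$ has a $\frac1{16K}$-reduction of cost
$$\lesssim\sigma^{-1/2}+\Lambda^2\sqrt{\ell K}/\sigma. \tag{4.5}$$
When Lemma 4.1 applies at such a level, we have $K<2$, so five repetitions of it suffice.

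Set $\hat x_0=0$. For $j\ge1$, let $\hat x_j$ be the output of Lemma 4.2 with $\sigma=2^{-j}$, $u=0$, $v=\hat x_{j-1}$ and $\delta=1/2$. Put $p_j=J_{2^{-j}}0$. Then
$$\|\hat x_j-p_j\|\le\tfrac12\|\hat x_{j-1}-p_j\| .$$
By Lemma 2.3, $p_j\to q$ and $\|p_j\|\le2KR$. Hence $\hat x_j\to q$, and $\|\hat x_j\|\le6KR$ by induction. Now (4.1) gives
$$\|F\hat x_j\|\le10KR\,2^{-j}, \tag{4.6}$$
which also holds for $j=0$.

Suppose that $\hat x_j$ is the latest output after $N$ evaluations. Summing (4.5) over the levels and stages needed for $\hat x_{j+1}$, we find $N\lesssim2^{j/2}+\Lambda^2\sqrt{\ell K}\,2^j$. Thus $2^{-j}\lesssim N^{-2}+\Lambda^2\sqrt{\ell K}/N$, and (4.6) gives
$$\|F\hat x_j\|\lesssim\Lambda^2\Big(\frac1{N^2}+\frac{\sqrt\ell+\ell^2}N\Big)R .$$
This is the assertion when $N\ge\ell$. When $N<\ell$, use (4.6) and $K\le4\ell^2/(N+\ell)$. $\square$

**Remark 4.1.** The definition of $T$ gives
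$$\operatorname{dist}\big(0,(A+\partial f)(Tx)\big)\le K\|x-Tx\|/\lambda .$$
For $\lambda=1/L$, Theorem 4.1 therefore bounds this distance by $O(LR/N)$. This is the order attained in [6] with separate access to $A$ and the proximal mapping.

### 4.2. The lower bound

A deterministic algorithm with $N$ evaluations chooses points $x_1,\dots,x_{N+1}$, where $x_j$ is an arbitrary function of $Tx_1,\dots,Tx_{j-1}$, and returns $x_{N+1}$. It may know $N,\lambda,L$ and $R$.

**Theorem 4.2.** *Let $\mathcal H$ be infinite-dimensional, and let $\lambda,R>0$, $L\ge0$ and $N\ge1$. For every deterministic algorithm with $N$ evaluations, there is a problem (1.1) with $\operatorname{dist}(0,\Omega)\le R$ such that*
$$\|x_{N+1}-Tx_{N+1}\|\gtrsim\mathcal R_N(\ell)R .$$
*There is also such a problem with $f=\delta_C$, where $C$ is an affine subspace, for which the residual is at least $\ell^2R/(2\ell+4N)$.*

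*Proof.* By scaling, take $R=1$.

**Step 1. Reduction to polynomials.** We use Nemirovsky's argument [16]. Let $E$ be a finite-dimensional real Hilbert space and let $p\in E$ be a unit vector. Let $P$ be symmetric with spectrum in $[0,1]$, and let $S$ be skew with $\|S\|\le\ell$. Put
$$M=P(\mathrm{Id}-S),\qquad T_0x=p+M(x-p).$$
The mapping $T_0$ has the form (1.2). Indeed, take $B_0x=S(x-p)$, and note that $x\mapsto p+P(x-p)$ is the proximal mapping of a convex function $\varphi_0$.

For a linear isometry $U:E\to\mathcal H$, the mapping $T=UT_0U^*$ also has this form. Here $B=UB_0U^*$, and $\varphi$ equals $\varphi_0\circ U^*$ on $UE$ and $+\infty$ elsewhere. The unit vector $Up$ is a solution. If $P$ is a projection, $\varphi$ can be taken to be the indicator of an affine subspace.

Let $r=T_00$, $E_0=\{0\}$ and $E_j=\operatorname{span}\{r,Mr,\dots,M^{j-1}r\}$. Then $T_0E_{j-1}\subset E_j$. We construct $U$ as the algorithm runs. Once $x_j$ is chosen, for $j\le N$, extend $U$ isometrically from $E_{j-1}$ to $E_j$ so that $U(E_j\ominus E_{j-1})$ is orthogonal to $x_1,\dots,x_j$. At the end, extend it so that $U(E\ominus E_N)$ is orthogonal to $x_1,\dots,x_{N+1}$.

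Then $U^*x_j\in E_{j-1}$, and $Tx_j$ depends only on the restriction of $U$ to $E_j$. The construction is therefore consistent. Since $U^*x_{N+1}\in E_N$, we obtain
$$\|x_{N+1}-Tx_{N+1}\|\ge\|(\mathrm{Id}-T_0)U^*x_{N+1}\|=\|Q(M)p\| \tag{4.7}$$
for a real polynomial $Q$ of degree at most $n:=N+1$ with $Q(1)=0$ and $Q'(1)=1$.

We also need a duality observation. Let $\Sigma\subset\mathbb C$ be compact and infinite. Let $\psi$ be a linear functional on the complex polynomials of degree at most some fixed number, with $|\psi(Q)|\le\Gamma\max_\Sigma|Q|$. By the bipolar theorem in finite dimensions, $\psi/\Gamma$ is a finite convex combination of functionals $Q\mapsto\omega_kQ(t_k)$, with $|\omega_k|=1$ and $t_k\in\Sigma$. Let $\xi\in\mathbb C^d$ be the unit vector of square roots of the weights, and let $D=\operatorname{diag}(t_k)$. The Cauchy–Schwarz inequality gives
$$|\psi(Q)|\le\Gamma\|Q(D)\xi\|. \tag{4.8}$$
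Below, $\mathbb C^d$ is regarded as a real Hilbert space.

**Step 2. The first two terms of (1.4).** Take $\Sigma=[0,1]\cup[1-i\ell,1+i\ell]$. A diagonal matrix with entries in $\Sigma$ has the form $P(\mathrm{Id}-S)$: in each coordinate, use $(P,S)=(t_k,0)$ or $(P,S)=(1,1-t_k)$.

Suppose that $\deg Q\le n$ and $|Q|\le1$ on $\Sigma$. Markov's inequality on $[0,1]$ gives $|Q'(1)|\le2n^2$; see [4] for this and for the two inequalities of Bernstein used below.

Now let $n^{-2}\le\ell\le1$. Bernstein's growth estimate off $[0,1]$ gives, for $|s|\le1$,
$$|Q(1+s)|\le\Big(1+2|s|+2\sqrt{|s|+|s|^2}\Big)^n\le e^{5n\sqrt{|s|}} .$$
Split the disc $|s|\le\ell$ along its vertical diameter. On each half, the subharmonic function $\log|Q(1+s)|$ is at most $0$ on the diameter and at most $5n\sqrt\ell$ on the arc. The harmonic measure of the arc is $\frac4\pi|\operatorname{Re}\arctan(s/\ell)|$, which is at most $2|s|/\ell$ for $|s|\le\ell/2$. Hence
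$$\log|Q(1+s)|\le10n|s|/\sqrt\ell,\qquad |s|\le\ell/2 .$$
Cauchy's estimate on $|s|=\sqrt\ell/(10n)$ gives $|Q'(1)|\le28n/\sqrt\ell$.

Apply (4.8) to $\psi(Q)=Q'(1)$, and then (4.7) with $M=D$ and $p=\xi$. We obtain the lower bound $1/(2n^2)$ for every $\ell$, and the lower bound $\sqrt\ell/(28n)$ for $n^{-2}\le\ell\le1$. For $\ell<n^{-2}$, the second bound follows from the first.

**Step 3. The last term.** Let $\ell>0$ and $\Sigma=[1-i\ell/2,1+i\ell/2]$. For polynomials $\widetilde Q$ of degree at most $N$, Bernstein's inequality at the midpoint of a segment gives
$$|\widetilde Q(1)+\widetilde Q'(1)|\le(1+2N/\ell)\max_\Sigma|\widetilde Q| .$$
Let $D,\xi$ be given by (4.8) for this functional. On $E=\mathbb R\oplus\mathbb C^d$, put
$$p=(1,0),\qquad P(s,x)=(0,x),\qquad S(s,x)=\frac\ell2\big(\langle\xi,x\rangle,-s\xi\big)+(0,x-Dx).$$
Then $S$ is skew, $\|S\|\le\ell$, and $M(s,x)=(0,Dx+\frac\ell2s\xi)$.

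Write the polynomial in (4.7) as $Q(t)=Q(0)+t\widetilde Q(t)$. Then $\widetilde Q(1)+\widetilde Q'(1)=Q'(1)=1$, so
$$\|Q(M)p\|\ge\frac\ell2\|\widetilde Q(D)\xi\|\ge\frac{\ell^2}{2\ell+4N}.$$
As $P$ is a projection, this proves the second assertion. For $\ell\ge1$, this bound is also at least $\sqrt\ell/(6N)$. Choosing the best of the instances constructed proves the first assertion. $\square$

## 5. EXAMPLES

Both examples lie in $\mathbb R^2$, have $L=1$ and $f=\delta_C$, and can be computed exactly.

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$, and take $C=\mathbb C$ and $Ax=ix$. Then $\Omega=\{0\}$ and $Tx=(1-i\lambda)x$. Scheme (1.3) with $\theta_n=0$ and $\beta_n=\beta$ gives
$$|x_{n+1}|=(1-\alpha_n)\sqrt{1+\beta^2\lambda^2}\,|x_n| .$$
For $\lambda\in(0,1)$ and $\alpha_n=1/(n+1)$, the hypotheses of [20, Theorem 4.2] hold, but $|x_n|\to\infty$ whenever $x_1\ne0$.

Scheme (3.1) with $\theta=0$ diverges as well, since its multiplier $1-\beta\alpha_n-i\beta\lambda(1-\alpha_n)$ is nonzero and tends to $1-i\beta\lambda$. With the parameters of Theorem 3.1, it converges.

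**Example 5.2.** Take $C=\{1\}\times\mathbb R$ and $A(s,t)=(t,1-s)$. Then
$$T(s,t)=\big(1,\ t-\lambda(1-s)\big),\qquad\Omega=C,\qquad q=(1,-\lambda),\qquad P_\Omega0=(1,0).$$
Here $F(s,t)=(s-1)q$. For each $p\in\Omega$, the ratio $\langle Fx,x-p\rangle/\|Fx\|^2$ tends to $-\infty$ along $x=(2,t)$ as $t\to+\infty$. Thus $T$ is neither pseudocontractive nor quasi-nonexpansive.

Moreover, $T$ maps the whole line $\mathbb Rq$ to $q$. An algorithm that starts at $0$ and forms linear combinations of earlier points and their images under $T$ never leaves this line. The only solution it can approach is $q$. The correction term in (2.4) is therefore unavoidable for such algorithms.

## 6. FINAL REMARKS

We have shown that a solvable monotone Lipschitz variational inequality can be solved, with convergence in norm, from its proximal gradient mapping at a single step size. For $\lambda L<1$, one evaluation per iteration and constant inertia suffice. For every fixed $\lambda L>0$, a multistage algorithm attains the residual order $1/N$, which is optimal among deterministic algorithms in infinite dimensions.

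Some questions remain. The bounds of Section 4 differ by the factor $\log^2(2+\lambda L)$, which matters only as $\lambda L\to\infty$. The instances giving the first two terms of (1.4) use quadratic functions $f$, so we have not determined the dependence on small $\lambda L$ for projections alone. Finally, we have proved no rate for the single-loop scheme (3.1), and we do not know whether (C1) is sharp.
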